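# Exact delay margins for finite-dimensional boundary control of a multi-dimensional reaction-diffusion equation with an unknown input delay profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unstable linear reaction-diffusion equation on a rectangle, or on a smooth bounded domain of dimension at least two. Its Dirichlet input is delayed by an unknown, time-independent, continuous function of the boundary point. For every compact convex set of such profiles, we give a necessary and sufficient condition for stabilization by one finite-dimensional linear time-invariant controller with freely chosen actuator shapes and in-domain sensors. The condition is convex and involves the plant only through its largest eigenvalue $p_1$. For delays $\theta g(x)$, with $g>0$ known and $\theta\in[0,\Theta]$ unknown, it reads $p_1\Theta\gcd(g)<2$, where $\gcd(g)$ is the greatest common divisor of the values of $g$. The delay margin is therefore infinite for bilateral delays in a known irrational ratio, and for every nonconstant $g$ on a connected boundary piece. In one dimension the bilateral margin is finite for every ratio. The design uses stable modes of the plant to send signals repeatedly through the unknown delay.

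**Keywords:** Reaction-diffusion; Unknown input delay; Spatially varying delay; Bilateral boundary control; Delay margin.

## 1. Introduction

The boundary input of a thermal or chemical process is often carried by a fluid, and reaches different parts of the wall at different times. The path lengths are fixed by the hardware, while the transport speed may be poorly known. When the process is unstable, one needs to know how much of this uncertainty a single controller can tolerate.

Known delays of any length can be compensated. In one dimension this was done by backstepping in [2] and by spectral reduction in [3], and a spatially varying delay in a distributed input was treated in [4]. Guan, Chen, Qi and Du [1] combined delay compensation with the bilateral design of [5] on a rectangle, and named spatially varying delays as a direction for further work. Predictors for multi-dimensional domains with internal actuators are developed in [6].

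For uncertain delays, [7] proves that predictor feedback withstands small deviations from a nominal value, and [8] gives sufficient matrix inequalities in two dimensions. Large uncertainty has been handled by adaptive control [9] and, for finite-dimensional plants, by periodic control [10]. Linear time-invariant (LTI) feedback faces a barrier found by Middleton and Miller [11]: a real pole $p>0$ limits the delay margin to $2/p$. The bound is tight for a minimum-phase plant with no other unstable pole. Lower bounds for more general finite-dimensional plants are given in [12,13].

Here we determine what finite-dimensional LTI feedback can achieve for the equation of [1], and for its analogue on smooth domains, when the delay profile is continuous in space and constant in time. There are three contributions.

- Every compact convex set $\mathcal T$ of profiles has a critical growth rate $p^*(\mathcal T)$, defined by a convex problem. One controller stabilizes the plant for all profiles in $\mathcal T$ if and only if $p_1<p^*(\mathcal T)$. The other unstable eigenvalues play no role (Theorem 1).
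- For delays $\theta g(x)$ with $g>0$ known, the margin in $\theta$ is exactly $2/(p_1\gcd(g))$ (Theorem 2). Thus the barrier of [11] is an arithmetic phenomenon. Arbitrarily large bounded uncertainty can be tolerated in any finite-dimensional affine family of profiles that has no integer-valued direction (Theorem 3).
- For the one-dimensional bilateral problem, the margin is finite whatever the ratio of the two positive delays (Theorem 4).

The constant $2/p$ and the all-pass substitution used for the upper bound come from [11]. Bezout identities in Banach algebras belong to the factorization approach [14], and Lemma 2 adapts Oka's continuity argument for polynomial hulls [15]. The infinite margin is obtained by Richardson-type extrapolation. A related effect of irrational exponents occurs in the work of Levenberg and Poletsky [16] on the curve $z_2=z_1^\alpha$.

Section 2 constructs the controller, and Section 3 proves the stabilizability criterion. Section 4 computes the margins. An explicit example is given in Section 5, and Section 6 concludes.

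**Notation.** Let $\overline{\mathbb C}_+=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ and $w(s)=1/(s+1)$. Let $\mathcal A_0$ be the algebra of functions continuous on $\overline{\mathbb C}_+$ and holomorphic in its interior. Since $w$ maps $\overline{\mathbb C}_+$ onto a closed disc, the polynomials in $w$ are dense in $\mathcal A_0$. A *character* of an algebra is a nonzero multiplicative linear functional. The letter $C$ denotes constants that may change from line to line.

## 2. Controller design

### 2.1 Problem description

We treat two geometries together.

- $\Omega=(-L,L)\times(-l,l)$, and $\Gamma$ is the union of the two closed horizontal sides, as in [1].
- $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected $C^\infty$ domain, and $\Gamma$ is the closure of a nonempty open subset of $\partial\Omega$.

For a constant $\lambda$, consider

$$
\begin{aligned}
u_t&=\Delta u+\lambda u &&\text{in }\Omega,\\
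u(x,t)&=U(x,t-\tau(x)) &&\text{on }\Gamma,\\
u(x,t)&=0&&\text{on }\partial\Omega\setminus\Gamma .
\end{aligned}\tag{1}
$$

All that is known about $\tau$ is that it belongs to a set $\mathcal T$. **Throughout, $\mathcal T$ is a nonempty compact convex subset of $C(\Gamma)$ consisting of nonnegative functions.**

Let $\varphi_j$ be a real orthonormal basis of Dirichlet eigenfunctions of $\Delta+\lambda$, with eigenvalues

$$p_1\ge\dots\ge p_N\ge0>p_{N+1}\ge\cdots,$$

and assume $p_1>0$. Put $\psi_j=-\partial_\nu\varphi_j|_\Gamma$. A solution of (1) is a function $u\in C([0,\infty);L^2(\Omega))$ whose coefficients $y_j=\langle u,\varphi_j\rangle$ satisfy

$$
\dot y_j=p_jy_j+\int_\Gamma\psi_j(x)U(x,t-\tau(x))\,dx. \tag{2}
$$

We write $y=(y_1,\dots,y_N)^T$, $\psi=(\psi_1,\dots,\psi_N)^T$ and $A=\operatorname{diag}(p_1,\dots,p_N)$. The continuous functions $\psi_j$ have three standard properties.

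**(P1)** $\sum_j(1+|p_j|)^{-7/4}|\langle\psi_j,b\rangle|^2\le C\|b\|^2$ for $b\in L^2(\Gamma)$.

**(P2)** The normal derivative of a nonzero eigenfunction cannot vanish on a nonempty open subset of $\Gamma$.

**(P3)** The span of $\{\psi_j:j>N\}$ is dense in $L^2(\Gamma)$.

For (P2), extend the eigenfunction by zero across the open set and use analyticity. On the rectangle, the trace of mode $(n,m)$ is a constant times $m$ times the $n$th sine function, with relative sign $(-1)^{m+1}$ on the two sides. Then (P1) follows from $\sum m^{-3/2}<\infty$, and (P3) follows by taking two consecutive large values of $m$.

On a smooth domain, fix $\sigma>p_1$. Let $\mathcal Db$ solve $(\Delta+\lambda-\sigma)\mathcal Db=0$ with boundary value $b$. The map $\mathcal D$ is injective and bounded from $L^2(\Gamma)$ into the domain of $(\sigma-\Delta-\lambda)^{1/8}$ [17, Ch. 3]. Since $\langle\mathcal Db,\varphi_j\rangle=\langle b,\psi_j\rangle/(\sigma-p_j)$, this gives (P1). If $b\perp\psi_j$ for all $j>N$, then $\mathcal Db$ is a combination of $\varphi_1,\dots,\varphi_N$. Its equation forces $\mathcal Db=0$, which gives (P3).

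A *controller* is a real finite-dimensional LTI system

$$
\dot\xi=A_c\xi+B_c\,\mathcal Cu,\qquad v=C_c\xi+D_c\,\mathcal Cu,\qquad U(x,t)=\sum_{k=1}^q b_k(x)v_k(t). \tag{3}
$$

The shape functions $b_k\in L^2(\Gamma)$ and the bounded measurement operator $\mathcal C:L^2(\Omega)\to\mathbb R^{q'}$ are part of the design. For $t<0$, $v$ equals an arbitrary bounded Borel history $v_0$.

By (P1), the map $b\mapsto\sum_je^{p_jt}\langle\psi_j,b\rangle\varphi_j$ has norm $O(t^{-7/8})$ as $t\to0$. The contraction argument for Volterra equations therefore gives a unique closed-loop solution. The controller *stabilizes* $\mathcal T$ if there are $M,\mu>0$ such that

$$
\|u(t)\|_{L^2}+|\xi(t)|\le Me^{-\mu t}\big(\|u(0)\|_{L^2}+|\xi(0)|+\sup|v_0|\big) \tag{4}
$$

for all $\tau\in\mathcal T$ and all initial data. In that case we call $\mathcal T$ *stabilizable*.

### 2.2 The critical growth rate

On the compact set $K=\overline{\mathbb C}_+\times\mathcal T$, define

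$$Z_x(s,\tau)=w(s)e^{-s\tau(x)},\qquad x\in\Gamma,$$

with value $0$ at $s=\infty$. Let $\mathcal A$ be the closure in $C(K)$ of the polynomials in $w$ and finitely many $Z_x$. It contains $\mathcal A_0$, and we write $\|\cdot\|_K$ for its norm. We have $|Z_x-Z_{x'}|\le|\tau(x)-\tau(x')|$, and $\mathcal T$ is equicontinuous. Hence $x\mapsto Z_x$ is continuous from $\Gamma$ to $\mathcal A$.

For a formal polynomial $f$ in these variables and $p\ge0$, let $f[p]$ be its value at $w=1/(1+p)$ with every $Z_x=0$.

**Definition 1.** A number $p\ge0$ is *critical* if $|f[p]|\le\|f\|_K$ for every polynomial $f$. The *critical growth rate* $p^*(\mathcal T)$ is the infimum of the critical numbers, with $\inf\emptyset=\infty$.

Thus $p$ is noncritical exactly when the convex problem

$$f[p]=1,\qquad\|f\|_K<1 \tag{5}$$

has a polynomial solution. Equivalently, $p$ is critical exactly when $\mathcal A$ has a character $\chi_p$ with $\chi_p(w)=1/(1+p)$ and $\chi_p(Z_x)=0$ for all $x$. On $\mathcal A_0$, such a character is evaluation at $s=p$.

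### 2.3 A Bezout identity

For the rest of Section 2, assume $p_1<p^*(\mathcal T)$.

**Lemma 1.** There are points $x_1,\dots,x_{n_0}\in\Gamma$, an $N\times N$ matrix $X$ and $1\times N$ rows $Y_k$, all with real polynomial entries, such that $X$ has constant term $I$ and

$$
\mathcal E=w(sI-A)X+\sum_{k=1}^{n_0}\psi(x_k)Z_{x_k}Y_k \tag{6}
$$

is invertible at every point of $K$.

**Proof.** Note that $w(sI-A)=I-w(I+A)$. Let $\chi$ be a character of $\mathcal A$. We claim that the columns of $I-\chi(w)(I+A)$, together with the vectors $\psi(x)\chi(Z_x)$ for $x\in\Gamma$, span $\mathbb C^N$.

Suppose that a nonzero row $c$ annihilates all of them. Then $\chi(w)=1/(1+p)$ for some $p\in\{p_1,\dots,p_N\}$, and $\sum c_j\varphi_j$ is an eigenfunction with eigenvalue $p$. Since $p$ is noncritical, the continuous function $x\mapsto\chi(Z_x)$ is nonzero on some nonempty open set. There $c\psi(x)=0$, which contradicts (P2).

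The space of characters is compact. So there are finitely many points $x_k$ such that

$$\mathcal N=\big[\,w(sI-A),\ \psi(x_1)Z_{x_1},\ \dots,\ \psi(x_{n_0})Z_{x_{n_0}}\big]$$

has rank $N$ at every character. Its $N\times N$ minors then lie in no common maximal ideal, so a combination of them with coefficients in $\mathcal A$ equals $1$. The same combination of the corresponding adjugates, padded with zero rows, is a right inverse of $\mathcal N$ over $\mathcal A$.

Approximating this inverse by polynomials gives $X,Y_k$ with $\sup_K\|\mathcal E-I\|<1$. Taking real parts of the coefficients preserves this inequality, because $K$ is symmetric under $s\mapsto\bar s$. The constant term of $X$ is $\mathcal E(\infty)$, which is invertible. Multiply $X$ and the $Y_k$ on the right by its inverse. ∎

### 2.4 The compensator

Formally, the feedback $y=X\eta$, $v_k=-Y_k\eta$ with point actuators at $x_k$ has characteristic matrix $\mathcal E$. However, $X$ and $Y_k$ contain the unknown delay. We first write this feedback in state-space form, and then realize it without knowing $\tau$.

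Consider words $m$ whose letters are points of $\Gamma$ or a symbol $*$. Assign to them the monomials

$$\pi_\emptyset=1,\qquad\pi_{m*}=w\pi_m,\qquad\pi_{mx}=Z_x\pi_m.$$

Over a finite set of words that is closed under deletion of the last letter, write $X=I+\sum_{m\ne\emptyset}X_m\pi_m$ and $Y_k=\sum_mY_{k,m}\pi_m$. Introduce states $\eta_m\in\mathbb R^N$ for $m\neq\emptyset$, and set

$$
\eta_\emptyset=y-\sum_{m\ne\emptyset}X_m\eta_m,\qquad v_k=-\sum_mY_{k,m}\eta_m\quad(k\le n_0).
$$

The *target system* is

$$
\begin{aligned}
\dot y&=Ay+\sum_{k\le n_0}\psi(x_k)v_k(t-\tau(x_k)),\\
\dot\eta_{m*}&=-\eta_{m*}+\eta_m(t),\\
\dot\eta_{mx}&=-\eta_{mx}+\eta_m(t-\tau(x)).
\end{aligned}\tag{7}
$$

Let $\zeta=(y,(\eta_m)_{m\ne\emptyset})$ be its state and $\Lambda_0(s,\tau)$ its characteristic matrix. The change of variable from $y$ to $\eta_\emptyset$ has determinant one. After this change, the block of $w\Lambda_0$ indexed by nonempty words is unit triangular. Eliminating it gives $\eta_m=\pi_m\eta_\emptyset$, with Schur complement $\mathcal E$. Hence

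$$\det(w\Lambda_0)=\det\mathcal E\ne0\quad\text{on }K. \tag{8}$$

Number the scalar components of the last line of (7) by $k=n_0+1,\dots,q$. Each has the form

$$\dot e_k=-e_k+v_k(t-\tau(x_k)),$$

where $e_k$ is a coordinate of $\zeta$ and $v_k$ is a linear function of $\zeta$. We produce $e_k$ by injecting a weak copy of $v_k$ into the plant near $x_k$ and reading it back from the stable modes.

Fix $\varepsilon>0$. Choose pairwise disjoint nonempty open sets $\Gamma_k\subset\Gamma$, $1\le k\le q$, with $\Gamma_k$ inside the ball of radius $\varepsilon$ about $x_k$. This is possible even if some $x_k$ coincide, because the dimension is at least two. Put

$$
b_k=\frac{\mathbf 1_{\Gamma_k}}{|\Gamma_k|}\quad(k\le n_0),\qquad b_k=\frac{\varepsilon\,\mathbf 1_{\Gamma_k}}{|\Gamma_k|}\quad(k>n_0).
$$

For $k>n_0$, use (P3) to choose a finite sum $c_k=\sum_{j>N}c_{kj}\psi_j$ with

$$\|c_k-\varepsilon^{-1}\mathbf 1_{\Gamma_k}\|_{L^2}\,\max_i\|b_i\|_{L^2}\le\varepsilon.$$

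Now define

$$
e_k=\sum_jc_{kj}y_j-\rho_k,\qquad\dot\rho_k=-\rho_k+\sum_jc_{kj}(1+p_j)y_j. \tag{9}
$$

The compensator has the states $\rho_k$ and $\eta_{m*}$, governed by (9) and the second line of (7). It forms $\zeta$ from $y$, the $e_k$ and the $\eta_{m*}$, and applies $U=\sum_{k\le q}b_kv_k$. It has the form (3), measures finitely many modes, and does not depend on $\tau$.

## 3. Stability analysis

**Theorem 1.** In the setting of Section 2.1, $\mathcal T$ is stabilizable if and only if

$$p_1<p^*(\mathcal T),$$

or equivalently if and only if (5) is solvable at $p=p_1$. In that case the compensator of Section 2.4 stabilizes $\mathcal T$ for small $\varepsilon$. For this compensator, (4) also holds for all nonnegative profiles in a $C(\Gamma)$-neighborhood of $\mathcal T$.

Sufficiency is proved by comparing the closed loop with the target system. For necessity, we show that the characteristic function of any stabilizing controller is invertible in $\mathcal A$.

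**Proposition 1.** If $p_1<p^*(\mathcal T)$ and $\varepsilon$ is small, the compensator achieves (4) on a neighborhood of $\mathcal T$.

**Proof.** By (2) and (9), the closed loop satisfies exactly

$$
\begin{aligned}
\dot y&=Ay+\sum_{i\le q}\int_\Gamma\psi\, b_i\,v_i(t-\tau(x))\,dx,\\
\dot e_k&=-e_k+\sum_{i\le q}\int_\Gamma c_kb_i\,v_i(t-\tau(x))\,dx.
\end{aligned}
$$

Together with the equations for $\eta_{m*}$, these form a closed retarded system for $\zeta$. Let $\Lambda_\varepsilon$ be its characteristic matrix. As $\varepsilon\to0$, the continuity of $x\mapsto Z_x$ gives, uniformly on $K$,

$$
\int_\Gamma\psi b_iZ_x\,dx\to\begin{cases}\psi(x_i)Z_{x_i},&i\le n_0,\\0,&i>n_0,\end{cases}
\qquad
\int_\Gamma c_kb_iZ_x\,dx\to\delta_{ki}Z_{x_k}.
$$

So $w\Lambda_\varepsilon\to w\Lambda_0$ uniformly. By (8), we can fix $\varepsilon$ such that $\det(w\Lambda_\varepsilon)$ has no zero on $K$.

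The matrix $\Lambda_\varepsilon-sI$ is uniformly bounded for $\operatorname{Re}s\ge-1/2$ and bounded sets of nonnegative profiles. All characteristic roots in that half-plane therefore lie in a fixed disc. By compactness and continuity, there are $\mu\in(0,1/2)$ and a neighborhood of $\mathcal T$ on which, uniformly,

$$\|\Lambda_\varepsilon^{-1}-wI\|\le C(1+|s|)^{-2},\qquad\operatorname{Re}s\ge-\mu.$$

Laplace inversion bounds the fundamental matrix by $Ce^{-\mu t}$. The history acts as a bounded forcing supported in $[0,\|\tau\|_\infty]$. Hence $\zeta$ and $v$ satisfy an estimate of the form (4).

By (P1), the stable part $u_-=\sum_{j>N}y_j\varphi_j$ obeys

$$
\|u_-(t)\|\le e^{p_{N+1}t}\|u(0)\|+C\int_0^t(t-r)^{-7/8}e^{p_{N+1}(t-r)/2}\,\|U(\cdot,r-\tau(\cdot))\|_{L^2(\Gamma)}\,dr.
$$

It therefore decays exponentially, and so does $\rho_k=\sum_jc_{kj}y_j-e_k$. ∎

The converse needs two lemmas. Convexity of $\mathcal T$ enters through the first.

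**Lemma 2.**

(a) $p^*(\mathcal T)>0$, and every finite $p\ge p^*(\mathcal T)$ is critical.

(b) If $f\in\mathcal A$ has no zero on $K$, then $f$ is invertible in $\mathcal A$.

**Proof.** Fix $a\in\mathcal T$. For $0<t\le1$, define a contractive homomorphism of $C(K)$ by

$$(S_tf)(s,\tau)=f\big(s/t,\ a+t(\tau-a)\big).$$

We have $S_tw\in\mathcal A_0$ and

$$S_tZ_x=h_xZ_x,\qquad h_x(s)=\frac{t(s+1)}{s+t}\,e^{-sa(x)(1-t)/t}.$$

The function $h_x$ is bounded because $a\ge0$, and $h_x/(1+s/n)\in\mathcal A_0$. Since $Z_x$ vanishes at infinity, $h_xZ_x/(1+s/n)\to h_xZ_x$ uniformly as $n\to\infty$. Therefore $S_t\mathcal A\subset\mathcal A$. The same limit shows that $\chi_p(S_tZ_x)=0$ whenever $p$ is critical.

(a) If $p$ is critical, the character $\chi_p\circ S_t$ shows that $p/t$ is critical. The critical set is closed by Definition 1. It does not contain $0$: the polynomials $f_n=w^n(w-Z_x)$ satisfy $f_n[0]=1$, while $|f_n|\le\tau(x)|s||w|^{n+1}\to0$ uniformly on $K$.

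(b) The function $f(\cdot,a)\in\mathcal A_0$ has no zero, so

$$G_t=S_tf/f(s/t,a)\in\mathcal A.$$

By uniform continuity of $f$, the path $G_t$ is norm-continuous on $(0,1]$ and tends to $G_0=1$ as $t\to0$. Also $|G_t|\ge\min|f|/\max|f|>0$.

Choose $0=t_0<\dots<t_n=1$ with $\|G_{t_{i+1}}/G_{t_i}-1\|_K<1$. If $G_{t_i}$ is invertible in $\mathcal A$, the Neumann series shows that $G_{t_{i+1}}$ is too. Hence $G_1$ is invertible, and so is $f$. ∎

Given any controller (3), define the rows

$$B_j(s,\tau)=\Big(\int_\Gamma\psi_jb_ke^{-s\tau(x)}dx\Big)_{k\le q}.$$

Let $B$ be the matrix with rows $B_1,\dots,B_N$, let $\mathcal C_N=[\mathcal C\varphi_1,\dots,\mathcal C\varphi_N]$, and let $R=\sum_{j>N}(s-p_j)^{-1}(\mathcal C\varphi_j)B_j$. The *characteristic function* is

$$
D=\det\begin{pmatrix}
w(sI-A)&0&-wB\\
-wB_c\mathcal C_N&w(sI-A_c)&-wB_cR\\
-D_c\mathcal C_N&-C_c&I-D_cR
\end{pmatrix}. \tag{10}
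$$

**Lemma 3.** $D\in\mathcal A$. If the controller stabilizes $\mathcal T$, then $D$ has no zero on $K$.

**Proof.** The entries of $wB_j$ are Bochner integrals of $Z_x$, so they lie in $\mathcal A$. For $j>N$ we have $(s+1)/(s-p_j)\in\mathcal A_0$ and $|s-p_j|\ge|p_j|$. By the Cauchy-Schwarz inequality and (P1), the part of $R$ with $j>J$ is bounded by $C(\sum_{j>J}|\mathcal C\varphi_j|^2)^{1/2}$, which tends to zero. Hence $D\in\mathcal A$, and $D=1$ at $s=\infty$.

Suppose $D(s,\tau)=0$ with $s$ finite, and let $(y,\xi,v)\ne0$ be a null vector. Then

$$
u(t)=e^{st}\Big(\sum_{j\le N}y_j\varphi_j+\sum_{j>N}\frac{B_jv}{s-p_j}\varphi_j\Big),
$$

together with $e^{st}\xi$ and $e^{st}v$, is a complex closed-loop solution with bounded history. If $u(0)$ and $\xi$ were both zero, (3) would give $v=0$, which is impossible. As $\operatorname{Re}s\ge0$, the real or the imaginary part of this solution violates (4). ∎

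**Proposition 2.** If $\mathcal T$ is stabilizable, then $p_1<p^*(\mathcal T)$.

**Proof.** By Lemmas 3 and 2(b), $D$ is invertible in $\mathcal A$. If $p_1$ were critical, $\chi_{p_1}$ would annihilate the first row in (10), so $\chi_{p_1}(D)=0$. Hence $p_1$ is noncritical, and Lemma 2(a) gives the claim. ∎

Propositions 1 and 2, with Lemma 2(a), prove Theorem 1.

## 4. Delay margins

For a positive $g\in C(\Gamma)$, let $\gcd(g)$ be the largest $\delta>0$ such that $g/\delta$ is integer-valued. Set $\gcd(g)=0$ if there is no such $\delta$. In particular, $\gcd(g)=0$ if $g$ takes two values in irrational ratio, or is nonconstant on a connected part of $\Gamma$.

**Theorem 2.** Let $g\in C(\Gamma)$ be positive and let $\Theta>0$. The set $\{\theta g:0\le\theta\le\Theta\}$ is stabilizable if and only if

$$p_1\,\Theta\,\gcd(g)<2.$$

The next theorem allows a nominal delay and several unknown parameters.

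**Theorem 3.**

(a) Let $V\subset C(\Gamma)$ be a finite-dimensional real subspace that contains no nonzero integer-valued function. If $\mathcal T$ lies in a translate of $V$, then $p^*(\mathcal T)=\infty$. So $\mathcal T$ is stabilizable however large it is and however large $\lambda$ is.

(b) Suppose $\mathcal T$ contains $\{a+\theta\kappa:0\le\theta\le h\}$, where $h>0$ and $\kappa\in C(\Gamma)$ takes positive integer values. Then $p^*(\mathcal T)\le2/h$.

On a connected $\Gamma$, continuous integer-valued functions are constant, and the two cases are complementary. Every $\mathcal T$ in $a+V$, with $a\ge0$, is then stabilizable if and only if $1\notin V$.

We use two lemmas. The first translates the tightness result of [11] into the present setting.

**Lemma 4.** Let $p,h>0$ with $ph<2$. There is a polynomial $f(w,Z)$ with $f[p]=1$ and

$$\max\big\{|f(w(s),w(s)e^{-s\sigma})|:\ s\in\overline{\mathbb C}_+,\ 0\le\sigma\le h\big\}<1.$$

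**Proof.** Let $\mathcal T$ consist of the constant profiles $\sigma\in[0,h]$. Choose $0<\epsilon<2/p-h$. Then choose $\omega_0>0$ so small that

$$\phi=2\arctan(\omega_0/p)-\arctan(\epsilon\omega_0)$$

satisfies $h\omega_0<\phi<\pi$. With $\gamma=|1+\mathrm i\epsilon\omega_0|>1$, put

$$F=w^2\big[(s-p)(1+\epsilon s)+\gamma(s+p)e^{-s\sigma}\big]\in\mathcal A.$$

At $\sigma=0$ the bracket is a quadratic with positive coefficients, so it has no zero with $\operatorname{Re}s\ge0$. A zero $s=\mathrm i\omega$ requires $|\omega|=\omega_0$ and $\omega_0\sigma\equiv\phi\pmod{2\pi}$. This is impossible for $0\le\sigma\le h$.

Since $F(\infty)=\epsilon$, the argument principle shows that $F$ has no zero on $K$. By Lemma 2(b), $F$ is invertible. A character $\chi_p$ would annihilate $F$, so $p$ is noncritical and (5) is solvable. ∎

**Lemma 5.** For each $r\ge1$ there are $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $n\ge1$ and $\varrho>0$. Suppose a finite set $S\subset\mathbb R^r$ comes within $c_0\varrho/n$, in the maximum norm, of every point of $[\varrho,3\varrho]^r$. Then there are real weights $L_\beta$ such that

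$$\sum_{\beta\in S}|L_\beta|\le C_0^n,\qquad P(0)=\sum_{\beta\in S}L_\beta P(\beta)$$

for every polynomial $P$ of degree at most $n$.

Appendix A contains the proof.

**Proof of Theorem 3.** (b) Put $p=2/h$ and $b(s)=(p-s)/(p+s)$. Then

$$b(\mathrm i\omega)=e^{-\mathrm i\omega\theta(\omega)},\qquad\theta(\omega)=\frac{2\arctan(\omega/p)}{\omega}\in(0,h].$$

In any polynomial $f$, substitute $w(s)e^{-sa(x)}b(s)^{\kappa(x)}$ for $Z_x$. The result lies in $\mathcal A_0$ and equals $f[p]$ at $s=p$, because $\kappa(x)$ is a positive integer. Its boundary values are values of $f$ on $K$. The maximum principle gives $|f[p]|\le\|f\|_K$, so $p$ is critical.

(a) Fix $a\in\mathcal T$ and suppose that some $p\ge0$ is critical. If $V=\{0\}$, then $Z_x=we^{-sa(x)}\in\mathcal A_0$, which contradicts $\chi_p(Z_x)=0$. So let $r=\dim V\ge1$.

Choose $r$ points of $\Gamma$ whose evaluations are independent on $V$, and let $g=(g_1,\dots,g_r)$ be the dual basis. Then $g(\Gamma)$ contains the standard basis of $\mathbb R^r$. For some $\Theta>0$, every $\tau\in\mathcal T$ has the form $a+\theta\cdot g$ with $|\theta|_1\le\Theta$.

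For a nonempty list $m=(x_1,\dots,x_\ell)$ of points of $\Gamma$, put $g(m)=\sum_ig(x_i)$ and $a(m)=\sum_ia(x_i)$. Its monomial is

$$\pi_m=w^\ell e^{-sa(m)}e^{-s\theta\cdot g(m)}. \tag{11}$$

*Step 1: the vectors $g(m)$ form a fine net.* Their closure in $\mathbb R^r/\mathbb Z^r$ is a closed subsemigroup of a compact group, hence a subgroup. If it were proper, some nonzero $\nu\in\mathbb Z^r$ would make $\nu\cdot g$ integer-valued, contrary to the hypothesis. So for each $\epsilon\in(0,c_0/(4r))$, finitely many lists give an $\epsilon$-net of the torus.

Append to these lists repeated copies of the $r$ chosen points. For all large $\varrho$, this gives a finite set $S\subset[0,4\varrho]^r$ that comes within $\epsilon$ of every point of $[\varrho,3\varrho]^r$. Each $\beta\in S$ equals $g(m_\beta)$ for a list of length $\ell_\beta\le3r\varrho+O_\epsilon(1)\le4r\varrho$. Take $\varrho=\epsilon n/c_0$ with $n$ large. Then $\ell_\beta\le n$, and Lemma 5 applies.

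*Step 2: extrapolation to $\beta=0$.* Apply the weights of Lemma 5 to the Taylor polynomial of degree $n$ of $\beta\mapsto e^{-\mathrm i\omega\theta\cdot\beta}$. This gives

$$
\Big|1-\sum_{\beta}L_\beta e^{-\mathrm i\omega\theta\cdot\beta}\Big|\le C_0^n\frac{(4\varrho\Theta|\omega|)^{n+1}}{(n+1)!}\le(C_1\epsilon\Theta|\omega|)^{n+1}, \tag{12}
$$

where $C_1=4eC_0/c_0$ does not depend on $\epsilon$.

Put $T=n\|a\|_\infty$ and

$$
f=w^{n+1}e^{-sT}-\sum_\beta L_\beta\,w^{n+1-\ell_\beta}e^{-s(T-a(m_\beta))}\,\pi_{m_\beta}.
$$

The first term and the coefficients of the $\pi_{m_\beta}$ lie in $\mathcal A_0$. Hence $f\in\mathcal A$ and $\chi_p(f)=(1+p)^{-n-1}e^{-pT}$.

By (11), $f=w^{n+1}e^{-sT}(1-\sum_\beta L_\beta e^{-s\theta\cdot\beta})$ on $K$. So (12) and the maximum principle give $\|f\|_K\le(C_1\epsilon\Theta)^{n+1}$. If $\epsilon$ is chosen with

$$C_1\epsilon\Theta(1+p)e^{p\|a\|_\infty}<1,$$

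then $|\chi_p(f)|>\|f\|_K$, a contradiction. ∎

**Proof of Theorem 2.** If $\gcd(g)=0$, apply Theorem 3(a) with $V=\mathbb Rg$, and then Theorem 1.

Otherwise let $\delta=\gcd(g)$, $\kappa=g/\delta$ and $h=\delta\Theta$. The profiles are $\sigma\kappa$ with $0\le\sigma\le h$. Theorem 3(b) gives $p^*\le2/h$. By Theorem 1 and Lemma 2(a), it remains to show that every $p\in(0,2/h)$ is noncritical.

The function $\kappa$ takes finitely many values $\kappa(x_1),\dots,\kappa(x_n)$, with greatest common divisor $1$. So there is an integer $c\ge1$ such that every integer $i\ge c$ equals $\sum_k\nu_k\kappa(x_k)$ with integers $\nu_k\ge0$. With $Z=we^{-s\sigma}$, this gives

$$Z^i=w^{\,i-\sum_k\nu_k}\prod_kZ_{x_k}^{\nu_k}\qquad(i\ge c). \tag{13}$$

The exponent of $w$ is nonnegative because $\kappa\ge1$.

The powers $Z,\dots,Z^{c-1}$ may be unavailable, so we remove them from the polynomial $f$ of Lemma 4. Let $f_0(w)=f(w,0)$, and for a positive integer $J$ set

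$$
f_J=f^J\sum_{i=0}^{c-1}\binom{-J}{i}f_0^{\,c-1-i}(f-f_0)^i .
$$

The sum is $f_0^{c-1}$ times the truncated binomial series of $(f/f_0)^{-J}$. Since $Z$ divides $f-f_0$, we get

$$f_J\equiv f_0^{J+c-1}\pmod{Z^c}.$$

Using (13), rewrite $f_J$ as a polynomial in $w$ and the $Z_{x_k}$. It satisfies $f_J[p]=1$ and

$$\|f_J\|_K\le C(J+c)^c\|f\|_K^J\longrightarrow0\qquad(J\to\infty).$$

So (5) is solvable. ∎

**Corollary 1.**

(a) The set of all profiles with $0\le\tau\le h$ and Lipschitz constant at most a given number is stabilizable if and only if $p_1h<2$.

(b) On the rectangle, the set of independent constant delays $(\tau_1,\tau_2)\in[0,h_1]\times[0,h_2]$ on the two sides is stabilizable if and only if $p_1\min(h_1,h_2)<2$.

**Proof.** In (b) put $h=\min(h_1,h_2)$. Both sets contain the constant profiles in $[0,h]$, so Theorem 3(b) gives necessity. In both sets there is a point $x$ with $\tau(x)\le h$ for all $\tau$. Lemma 4 with $Z=Z_x$ gives sufficiency. ∎

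The infinite bilateral margin relies on having many actuators on each side. This is impossible on an interval.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let the two sides have constant delays $\theta g_1$ and $\theta g_2$, with $g_0=\min(g_1,g_2)>0$. Suppose a controller (3) stabilizes the plant for all $\theta\in[0,\Theta]$.

(a) On the rectangle, $p_1g_0\Theta\le Cq^2$, where $q$ is the number of shape functions.

(b) For the one-dimensional equation, with $\Omega=(-l,l)$, $\Gamma=\{-l,l\}$ and $p_1>0$, we have $p_1g_0\Theta\le C$.

Appendix B contains the proof.

## 5. Example

Take the plant simulated in [1], with $L=l=1$ and $\lambda=7$. Then $N=1$ and $p_1=7-\pi^2/2\approx2.065$. Theorem 2 gives the following margins.

| Delays on the two sides | Margin in $\theta$ |
|---|---|
| $(\theta,\theta)$ or $(\theta,2\theta)$ | $2/p_1\approx0.968$ |
| $(\theta,3\theta/2)$ | $4/p_1\approx1.937$ |
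| $(\theta,11\theta/10)$ | $20/p_1\approx9.684$ |
| $(\theta,\sqrt2\,\theta)$ | $\infty$ |

The known delay $\tau=1$ is compensated in [1]. In contrast, no controller (3) stabilizes this plant for all equal delays in $[0,1]$.

For a spatially varying delay, the controller can be written down. Let $\tau=\theta g$ with $g=(3+x')/4\in[1/2,1]$, where $x'$ is the horizontal coordinate. Given $\Theta$, take an integer $n\ge\max(2,9\Theta)$ and distinct interior points $x_1,\dots,x_n$ of one side. Put

$$\beta_k=g(x_k),\qquad L_k=\prod_{i\ne k}\frac{\beta_i}{\beta_i-\beta_k}.$$

Using the single measurement $y_1$, apply the controller of order $n-1$ given by

$$
\hat v_k(s)=-\frac{L_k}{\psi_1(x_k)}\,\frac{(1+p_1)^n(s-p_1)}{(s+1)^n-(1+p_1)^n}\,\hat y_1(s),
$$

where the common factor $s-p_1$ is cancelled before realization. With point actuators at the $x_k$, the characteristic determinant is $(s+1)^n(1-f)$, where

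$$f=(1+p_1)^nw^n\Big(1-\sum_kL_ke^{-s\theta\beta_k}\Big).$$

The Hermite-Genocchi formula for the interpolation error gives

$$\|f\|_K\le\frac{((1+p_1)\Theta)^n\beta_1\cdots\beta_n}{n!}\le\Big(\frac{e(1+p_1)\Theta}{n}\Big)^n<1.$$

As in Proposition 1, replacing the point actuators by normalized indicators of small patches gives (4) for every $\theta\in[0,\Theta]$. The weights $L_k$ grow quickly with $n$, so a large margin is paid for by high gain and by the need to know $g$ accurately.

## 6. Conclusion

In dimension at least two, stabilization by finite-dimensional LTI feedback under a compact convex set of continuous boundary delay profiles is decided by one inequality, $p_1<p^*(\mathcal T)$. When the only uncertainty is a common scale factor, the margin is $2/(p_1\gcd(g))$. Known incommensurate or spatially varying path lengths therefore remove the classical limit on delay uncertainty.

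The results assume time-independent delays, a known plant and freely chosen in-domain measurements, and they give no general bound on the gain. Theorem 3 does not decide every subspace that contains nonzero integer-valued functions but no positive one. That case, time-varying transport speeds, and the least gain needed for a prescribed margin are left open.

## Appendix A. The proof of Lemma 5

By the Hahn-Banach theorem, it suffices to prove $|P(0)|\le C_0^n\max_S|P|$ for real $P\ne0$. Scale and translate so that the cube becomes $[-1,1]^r$ and the origin becomes $o=(-2,\dots,-2)$. The net then has mesh $c_0/n$.

Let $M_0$ be the maximum of $|P|$ on $[-1/2,1/2]^r$. Chebyshev's growth inequality, applied in each variable, gives $|P|\le8^{rn}M_0$ on $[-2,2]^r$.

Put $W(\beta)=\prod_i(1-\beta_i^2)^n$, and let $|PW|$ attain its maximum $M_1$ over $[-1,1]^r$ at $\beta^*$. Then $M_1\ge(3/4)^{rn}M_0$, so $W(\beta^*)\ge c_1^n$ with $c_1=(3/32)^r$. Hence $1-|\beta_i^*|\ge c_1/2$ for every $i$.

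Within distance $c_1/4$ of $\beta^*$ we therefore have $1-\beta_i^2\ge c_1/4$. The polynomial $PW$ has degree at most $3n$ in each variable, so Bernstein's inequality gives

$$|\partial_i(PW)|\le6nM_1/\sqrt{c_1}$$

in that region. Take $c_0=c_1/(12r)$. A point $\beta\in S$ within $c_0/n$ of $\beta^*$ then satisfies $|P(\beta)|\ge|PW(\beta)|\ge M_1/2$. Consequently

$$|P(o)|\le8^{rn}M_0\le2(32/3)^{rn}\max_S|P|,$$

and we may take $C_0=2(32/3)^r$. ∎

## Appendix B. The proof of Theorem 4

Lemma 3 uses only (P1), which also holds on the interval. Write $D(s,\theta)$ for the function (10). The delays enter only its last $q$ columns, and they do so affinely through $e^{-s\theta g_1}$ and $e^{-s\theta g_2}$. So $D$ is a polynomial of degree at most $q$ in these two exponentials. On the interval, the delay-dependent part of the matrix has rank at most two, so the degree is at most two.

Hence $D(s,\cdot)$ is an exponential sum with at most $Q$ terms, where $Q=(q+1)(q+2)/2$ in case (a) and $Q=6$ in case (b). We show that $p_1g_0\Theta\le CQ$. Put $I=[0,\Theta]$ and $J=[\Theta/2,\Theta]$.

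The Turán-Nazarov inequality [18] states that an exponential sum $E$ with at most $Q$ terms and purely imaginary exponents satisfies

$$\sup_I|E|\le(C|I|/|S|)^{Q-1}\sup_S|E|$$

for every measurable $S\subset I$ of positive measure, with $C$ absolute. Apply it to the sublevel sets of $|E|$ and integrate. For $E\neq0$ this gives

$$\log\sup_I|E|\le\frac1{|J|}\int_J\log|E|\,d\theta+CQ.$$

Use this with $E=D(\mathrm i\omega,\cdot)$. By Lemma 3, $\log|D(\cdot,\theta)|$ is bounded and harmonic in the right half-plane. Integrating in $\omega$ against the Poisson kernel of the point $p_1$ yields

$$\max_I|D(p_1,\cdot)|\le e^{CQ}\max_J|D(p_1,\cdot)|. \tag{14}$$

At $s=p_1$ the first row of (10) has no delay-free term. So $E(\theta)=e^{p_1g_0\theta}D(p_1,\theta)$ is an exponential sum with $Q'\le Q$ distinct real exponents $-\nu_k\le0$. We bound it by Turán's interpolation argument.

Fix $\theta>0$, and put $n=4Q$ and $t_k=e^{-\nu_k\theta/n}\in(0,1]$. The Newton interpolant of $t^n$ at these nodes is

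$$\sum_{i<Q'}d_i\prod_{k\le i}(t-t_k),\qquad|d_i|\le\binom ni.$$

The absolute values of its coefficients sum to at most $\sum_i\binom ni2^i=3^n$. It expresses $E(\theta)$ through the values $E(i\theta/n)$ with $i<Q$, so

$$|E(\theta)|\le81^Q\max_{[0,\theta/4]}|E|.$$

For $\theta\in J$, this gives

$$|D(p_1,\theta)|\le81^Qe^{-3p_1g_0\Theta/8}\max_I|D(p_1,\cdot)|.$$

The last maximum is positive by Lemma 3. Comparing with (14) gives $p_1g_0\Theta\le CQ$. ∎
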